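# How Many Groups Does It Take to Summarize a Black Box? Dimension-Free Group Utility Maximization for Shapley Attributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attribution matrix records how much each feature contributes to a model's prediction for each user. Group Utility Maximization (GUM) summarizes it by $k$ user groups with $l$ features each. We ask how large $k$ must be for the summary to come within an additive $\epsilon$, on average, of giving every user a personal list of $l$ features. We consider Shapley attributions of arbitrary $[0,1]$-valued models on finite feature domains.

We first characterize the families of populations for which $k$ can be bounded independently of the model and of the number of features. They are exactly those in which rare labels cannot be recovered from incomplete records. For populations with a bounded log-Sobolev constant, which include independent and many weakly dependent features, we show that $k=\exp(O(l^2\epsilon^{-1}\log(1/\epsilon)))$ suffices. For every $l$ and all sufficiently small $\epsilon$, this exponent is optimal up to a constant factor, already for Boolean classifiers on uniform bits. For users sampled independently from such a population, we obtain a linear-time additive approximation scheme for GUM. No dimension-free bound holds for Integrated Gradients or leave-one-out attributions, even on uniform bits.

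CCS Concepts: • **Information systems** → **Summarization**; • **Theory of computation** → **Design and analysis of algorithms**.

Additional Key Words and Phrases: Group utility maximization, Shapley value, hypercontractivity

## 1 INTRODUCTION

Attribution methods explain one prediction at a time. Applied to a population, they produce a matrix as large as the data, which must itself be summarized before anyone can read it.

### 1.1 Motivation

Wang, Wang, Long and Miao [23] proposed GUM for this purpose. One chooses $k$ lists of $l$ features, assigns each user to the list with the largest total attribution, and maximizes the sum over users. Their leading example summarizes the explanations of a neural network. The appeal is that the summary has size $k\times l$ however many users and features there are.

A summary of fixed size is useful only if it retains most of the utility. The guarantee in [23] compares an algorithm with the best $k$ groups, but does not say whether those groups are good. It also requires nonnegative entries, whereas attributions are signed. We therefore study the following question: *when can a number of groups that is independent of the model and of the dimension do nearly as well as personal explanations, and what is that number?*

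**Example 1.** Suppose each user has exactly one of $M$ binary features switched on, chosen uniformly, and the model reports whether it sees such a feature. Every row of Shapley values is then a unit vector. Personal lists have utility 1, while $k$ groups have utility at most $kl/M$.

Now suppose the features are independent fair bits. A model can imitate the first situation by using $d$ bits as an address and returning the addressed one of $2^d$ further bits. However, the addressed bit then has a Shapley value of magnitude below $1/(d+1)$. Spreading the explanation over many features has made it weak. □

We show that no model escapes this trade-off on the second population, and we determine its rate.

### 1.2 Contributions

Throughout, feature domains are finite, model values lie in $[0,1]$, and errors are additive.

1. (Section 4) A family of populations admits bounded Shapley summaries for all models if and only if rare labels cannot be recovered from incomplete records (Theorem 1). No independence assumption is made.
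2. (Section 5.1) Under a log-Sobolev inequality with constant $\kappa$, $\exp(O(\kappa l^2\epsilon^{-1}\log(1/\epsilon)))$ groups suffice for Shapley values, and $(l/\epsilon)^{O(\kappa l)}$ suffice for Banzhaf values (Theorem 2).
3. (Sections 5.2 and 5.3) On uniform bits and for small $\epsilon$, the Shapley exponent is tight, including its logarithmic factor (Theorem 3). Integrated Gradients (IG) and leave-one-out attributions admit no dimension-free bound (Theorem 4).
4. (Section 6) For a fixed model and users sampled independently from a log-Sobolev population, GUM on the Shapley matrix has a linear-time additive approximation scheme for every $k$ (Theorem 5).

Table 1. Worst-case number of groups needed for a small error $\epsilon$ on $M$ uniform bits, with $M$ large.

| Attribution | Number of groups |
|---|---|
| Banzhaf | at most $(l/\epsilon)^{O(l)}$ |
| Shapley | $\exp(\Theta(l^2\epsilon^{-1}\log(1/\epsilon)))$ |
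| Leave-one-out, IG | $\Omega(M/l)$ |

## 2 RELATED WORK

*Segmentation.* GUM has the objective of the catalog segmentation problem of Kleinberg, Papadimitriou and Raghavan [13]. Even two catalogs admit no PTAS unless NP has randomized subexponential algorithms [21]. Wang et al. [23] give a $(1-1/e)$-approximation for nonnegative matrices that enumerates $l$-itemsets, and they leave signed matrices as future work. We treat a class of signed matrices and compare with unlimited personalization.

*Summaries of explanations.* Local explanations have been aggregated by submodular selection [20], by clustering SHAP vectors [15], and by regions of the input space [1]. Blanc, Lange and Tan [5] prove guarantees for short explanations of individual predictions. We know of no earlier model-independent bound on the number of groups needed to summarize attributions.

*Influences.* Our upper bound uses the method of Kahn, Kalai and Linial [11] and Friedgut [9], in which hypercontractivity suppresses the coordinates of small influence. Kalai [12] connected this theory with the Shapley values of a single monotone game. Koehler et al. [14] extended the KKL theorem to bounded-degree Markov random fields with bounded marginals and a log-Sobolev inequality. Friedgut's junta theorem assumes small total influence. Our models have no such restriction and need not be close to juntas.

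*Erasure channels.* Hypercontractivity for products of erasure channels is studied in [3, 17]. Lemma 3 gives the version for dependent inputs that we need, using the differentiation argument of Gross [10].

## 3 PROBLEM STATEMENT

### 3.1 Definitions

A *population* is a distribution $\mu$ on a finite set $\Omega=\Omega_1\times\dots\times\Omega_M$, and a *user* is a point $x\sim\mu$. For $R\subseteq[M]$, the *partial record* $x_R$ consists of $R$ and the values $(x_i)_{i\in R}$. A *model* is any function $v$ from partial records to $[0,1]$.

This covers the usual ways of removing features from a predictor $F$ with values in $[0,1]$ [7, 16]. One may take the conditional expectation $v(x_R)=\mathbb E[F\mid x_R]$, average over a background distribution, or substitute a baseline. If the baseline uses values outside the sets $\Omega_i$, every $v$ arises in this way.

Let $R\sim P_\delta$ mean that each feature is deleted from $[M]$ independently with probability $\delta$. Define

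$$g_i^\delta(x)=\mathbb E_{R\sim P_\delta}\big[v(x_{R\cup\{i\}})-v(x_{R\setminus\{i\}})\big],\qquad \phi_i(x)=\int_0^1 g_i^\delta(x)\,d\delta. \tag{1}$$

By Owen's formula [19], $\phi$ is the *Shapley value*. The *Banzhaf value* is $g^{1/2}$, and the *leave-one-out* attribution is $g^0$. All their entries lie in $[-1,1]$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\mu)$.

**Definition 1 (Regret).** Let $\psi:\Omega\to\mathbb R^M$ be an attribution, and put $\psi(x,X)=\sum_{i\in X}\psi_i(x)$. A *list* is an $l$-element subset of $[M]$, and a *summary* $\mathbb X$ is a nonempty set of lists. Its utility is

$$f(\mathbb X)=\mathbb E_{x\sim\mu}\max_{X\in\mathbb X}\psi(x,X).$$

Let $f^*(k,l)$ be the largest utility of a summary with at most $k$ lists. The *regret* is $\rho(k,l)=f^*(\infty,l)-f^*(k,l)$. □

Thus $f$ is the GUM objective per user, and $f^*(\infty,l)$ is the utility of personal top-$l$ lists.

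**Definition 2 (Group number).** $K_\mu(l,\epsilon)$ is the least $k$ such that the Shapley values of every model satisfy $\rho(k,l)\le\epsilon$. We set $K_\mu(l,\epsilon)=1$ if $l>M$. □

### 3.2 Properties

For $J\subseteq[M]$, the attribution that a list can collect outside $J$ is at most

$$Z_J(x)=\max\Big\{\sum_{i\in X}|\psi_i(x)| : X\cap J=\emptyset,\ |X|\le l\Big\}.$$

This quantity is nonincreasing in $J$ and subadditive in $\psi$.

**Lemma 1.** *Let $J^+\supseteq J$ have size $\min(M,|J|+l)$. For every list $X$ there is a list $X'\subseteq J^+$ with $\psi(x,X')\ge\psi(x,X)-2Z_J(x)$ for all $x$. In particular, $\rho((|J|+l)^l,l)\le2\,\mathbb EZ_J$.*

*Proof.* Replace the elements of $X\setminus J$ by equally many elements of $J^+\setminus J$. The removed and the added elements each contribute at most $Z_J(x)$ in absolute value. For the last claim, use all lists contained in $J^+$. □

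The next lemma says that $g^\delta(x)$ has an unbiased estimate of bounded length that can be computed from an incomplete record.

**Lemma 2.** *For $0\le\gamma<\delta<1$, there is a map $G^\delta$ from partial records to $\mathbb R^M$ such that*

$$g^\delta(x)=\mathbb E_{R\sim P_\gamma}G^\delta(x_R),\qquad \|G^\delta(x_R)\|\le\frac1{2\sqrt{(\delta-\gamma)(1-\delta)}}. \tag{2}$$

*Proof.* Let $t=(1-\delta)/(1-\gamma)$, and let $S$ keep each element of $R$ independently with probability $t$. Put $G_i^\delta(x_R)=0$ for $i\notin R$, and

$$G_i^\delta(x_R)=\frac1{1-\gamma}\,\mathbb E_S\big[v(x_{S\cup\{i\}})-v(x_{S\setminus\{i\}})\big]\quad\text{for } i\in R.$$

Feature $i$ lies in $R$ with probability $1-\gamma$, and each other feature lies in $S$ independently with probability $1-\delta$. This gives the identity.

Now fix $x_R$. The functions $(\mathbf 1[i\in S]-t)/\sqrt{t(1-t)}$, for $i\in R$, are orthonormal and have mean zero. The inner product of the $i$th with $v(x_S)$ is

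$$\sqrt{t(1-t)}\,(1-\gamma)\,G^\delta_i=\sqrt{(\delta-\gamma)(1-\delta)}\,G^\delta_i.$$

By Bessel's inequality, the squares of these numbers sum to at most $\operatorname{Var}_S v(x_S)\le1/4$. □

The bound in (2) integrates to $\pi/2$ over $\delta\in(\gamma,1)$. Taking $\gamma=0$ gives

$$\|\phi(x)\|\le\pi/2\quad\text{for all } x. \tag{3}$$

So each user has few large attributions. As Example 1 shows, this alone does not make different users share them.

## 4 SUMMARIZABLE POPULATIONS

In this section we identify the only obstruction to bounded summaries.

Let $R\sim P_*$ mean that $\delta$ is uniform on $[0,1]$ and $R\sim P_\delta$. Equivalently, $|R|$ is uniform on $\{0,\dots,M\}$ and $R$ is a uniform set of that size.

**Definition 3 (Identifiability).** An *$\alpha$-labeling* is a map $z:\Omega\to[M]\cup\{\bot\}$ under which each label in $[M]$ has probability at most $\alpha$. Here $\bot$ means unlabeled. A *decoder* $\hat z$ maps partial records to $[M]$. Let

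$$\Lambda_\mu(\alpha)=\max_{z,\hat z}\ \Pr_{x\sim\mu,\,R\sim P_*}[\hat z(x_R)=z(x)],$$

where $z$ ranges over $\alpha$-labelings. □

Note that $\Lambda_\mu$ is nondecreasing and $\Lambda_\mu(\alpha)\le M\alpha$.

**Theorem 1.** *For any family $\mathcal P$ of populations, the following are equivalent.*

- *(i) $\sup_{\mu\in\mathcal P}K_\mu(l,\epsilon)<\infty$ for every $l\ge1$ and $\epsilon>0$.*
- *(ii) $\sup_{\mu\in\mathcal P}\Lambda_\mu(\alpha)\to0$ as $\alpha\to0$.*

*Proof.* **(ii) implies (i).** Fix $\mu\in\mathcal P$ and a model. We may assume $\epsilon\le1$. Put $\tau=\epsilon/(8l)$ and $L(x)=\{i:|\phi_i(x)|>2\tau\}$. By (3), $|L(x)|\le\tau^{-2}$. Hence

$$J=\{i:\Pr[i\in L(x)]>\alpha\}$$

has at most $1/(\alpha\tau^2)$ elements. Let $z(x)$ be the least element of $L(x)\setminus J$, or $\bot$ if there is none. This is an $\alpha$-labeling.

By Lemma 2, $H=\int_\tau^1g^\delta d\delta$ has the form $H(x)=\mathbb E_{R\sim P_\tau}G(x_R)$ with $\|G\|\le\pi/2$. Since $|\phi_i-H_i|\le\tau$, every labeled user has $|H_{z(x)}(x)|\ge\tau$.

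Consider a randomized decoder that is also told $\delta$. When $\delta\le\tau$, it deletes further features to bring the deletion rate to $\tau$. It then outputs each $i$ with probability at least $4G_i^2/\pi^2$, which is possible because these numbers sum to at most 1. By Jensen's inequality, it succeeds on each labeled user with probability at least $\tau\cdot4\tau^2/\pi^2\ge\tau^3/3$.

Given $x_R$, the user is independent of $\delta$ and of the decoder's coins. So the deterministic decoder that names the likeliest label does at least as well. Therefore $\Pr[z\ne\bot]\le3\Lambda_\mu(\alpha)/\tau^3$, and

$$\mathbb EZ_J\le2l\tau+3l\,\Lambda_\mu(\alpha)/\tau^3.$$

By (ii), one choice of $\alpha$ makes this at most $\epsilon/2$ for all $\mu\in\mathcal P$. Lemma 1 gives (i).

**(i) implies (ii).** Suppose (ii) fails. Then there is $\eta>0$ such that, for every $\alpha>0$, some $\mu\in\mathcal P$ has an $\alpha$-labeling $z$ and a decoder $\hat z$ with success probability at least $\eta$. This population has $M\ge\eta/\alpha$ features. Choose a uniformly random function $\omega:[M]\to[M]$ and define

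$$v(x_R)=\mathbf 1[\omega(\hat z(x_R))\in R].$$

Fix a labeled user $x$ and put $j=\omega(z(x))$. Split the game $R\mapsto v(x_R)$ as $v_1+v_2$, where

$$v_1(R)=\mathbf 1[\hat z(x_R)=z(x)]\,\mathbf 1[j\in R].$$

The game $v_2$ depends only on the values of $\omega$ at other labels, so it is independent of $j$. Its Shapley values sum to $v_2([M])-v_2(\emptyset)\ge0$. Thus its Shapley value at the uniform index $j$ has nonnegative mean.

The Shapley value of $j$ in $v_1$ is $\Pr[\hat z(x_T)=z(x)]$, where $T$ consists of $j$ and its predecessors in a random order. For uniform $j$, the law of $T$ is $P_*$ conditioned on being nonempty. Averaging over $x$ gives

$$\mathbb E_\omega A\ge\eta-1/M,\qquad\text{where } A=\mathbb E_x\big[\mathbf 1[z(x)\ne\bot]\,\phi_{\omega(z(x))}(x)\big].$$

Let $p_i=\Pr_x[z(x)\ne\bot,\ \omega(z(x))=i]$. Considering two independent users shows that $\mathbb E_\omega\sum_ip_i^2\le\alpha+1/M$. A summary with $k$ lists mentions at most $kl$ features. By Cauchy–Schwarz, the labeled users whose feature $\omega(z(x))$ is mentioned have probability at most $(kl\sum_ip_i^2)^{1/2}$.

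Every other labeled user can take their best list and exchange its weakest feature for $\omega(z(x))$. By (3), the weakest feature has attribution at most $\pi/(2\sqrt l)$. No user loses by personalization, and $\phi_i\le1$, so

$$\rho(k,l)\ge A-\Big(kl\sum_ip_i^2\Big)^{1/2}-\frac\pi{2\sqrt l}.$$

Hence some $\omega$ gives

$$\rho(k,l)\ge\eta-\frac1M-\sqrt{kl\Big(\alpha+\frac1M\Big)}-\frac\pi{2\sqrt l}.$$

Take $l=\lceil\pi^2/\eta^2\rceil$. For each fixed $k$, the right side exceeds $\eta/4$ once $\alpha$ is small enough. So $K_\mu(l,\eta/4)$ is unbounded on $\mathcal P$. □

## 5 THE NUMBER OF GROUPS

We now turn to quantitative bounds. Write $\mathbb E_i$ and $\operatorname{Var}_i$ for the expectation and variance conditional on all features except $i$. Put $\operatorname{Ent}(h)=\mathbb E[h\ln h]-\mathbb Eh\,\ln\mathbb Eh$.

**Definition 4.** For $\kappa\ge2$, a population satisfies the *log-Sobolev inequality* $\mathrm{LS}(\kappa)$ if, for all $h:\Omega\to\mathbb R$,

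$$\operatorname{Ent}(h^2)\le\kappa\sum_{i=1}^M\mathbb E\operatorname{Var}_i(h).\qquad\square$$

Uniform bits satisfy $\mathrm{LS}(2)$. Independent features whose values all have probability at least $\lambda$, where $\lambda\le1/2$, satisfy it with $\kappa=O(\log(1/\lambda))$ [8]. Spectrally independent Markov random fields with bounded degree and bounded marginals satisfy it with $\kappa$ independent of $M$ [6]. Further examples are listed in [14, Section 4].

### 5.1 Upper Bound

**Theorem 2.** *Let $\mu$ satisfy $\mathrm{LS}(\kappa)$ and let $0<\epsilon\le1/2$. For the Shapley values of any model, there is a set $J$ of $\exp(O(\kappa l\epsilon^{-1}\log(1/\epsilon)))$ features with $\mathbb EZ_J\le\epsilon/2$. Consequently,*

$$K_\mu(l,\epsilon)\le\exp\Big(O\Big(\frac{\kappa l^2}{\epsilon}\log\frac1\epsilon\Big)\Big).$$

*For Banzhaf values, $(l/\epsilon)^{O(\kappa)}$ features and $(l/\epsilon)^{O(\kappa l)}$ groups suffice. All implied constants are absolute.*

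We first show that averaging over incomplete records improves integrability.

**Lemma 3.** *Assume $\mathrm{LS}(\kappa)$. Let $0<\gamma<1$ and $q=2+\gamma/(2\kappa)$. If $H(x)=\mathbb E_{R\sim P_\gamma}G(x_R)$ for a real function $G$, then $\|H\|_q^2\le\mathbb E_{x,R}\,G(x_R)^2$.*

*Proof.* For $h>0$, write $h_R=\mathbb E[h\mid x_R]$. We have

$$\mathbb E[h|H|]\le\mathbb E_{x,R}[h_R|G|]\le(\mathbb E_R\|h_R\|_2^2)^{1/2}\,(\mathbb E_{x,R}G^2)^{1/2}.$$

By duality, it suffices to prove

$$\mathbb E_{R\sim P_\gamma}\|h_R\|_2^2\le\|h\|_{q/(q-1)}^2. \tag{4}$$

Starting from $R_0=[M]$, delete each feature at rate 1, and let $R_s$ be the set left at time $s$. Put

$$T=\ln\frac1{1-\gamma},\qquad p(s)=1+e^{(s-T)/(2\kappa)},\qquad \Phi(s)=\mathbb E\|h_{R_s}\|_{p(s)}^2.$$

Then $R_T\sim P_\gamma$ and $p(T)=2$. Also $p(0)\le q/(q-1)$, because $T\ge\gamma$. So (4) follows if $\Phi$ is nonincreasing on $[0,T]$.

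The derivative $\Phi'(s)$ is the expectation, over $R=R_s$, of

$$p'(s)\,\partial_p\|h_R\|_p^2+\sum_{i\in R}\big(\|h_{R\setminus\{i\}}\|_p^2-\|h_R\|_p^2\big). \tag{5}$$

Fix $R$, put $u=h_R$, and scale $h$ so that $\|u\|_p=1$. The first term of (5) equals

$$\frac{2p'}{p^2}\operatorname{Ent}(u^p)\le\frac{p-1}\kappa\operatorname{Ent}(u^p).$$

For the sum, note that $1<p\le2$. Hölder's inequality and the weighted AM–GM inequality give

$$(\mathbb E_iu)^p\le(\mathbb E_iu^p)^{2-p}\big((\mathbb E_iu^{p/2})^2\big)^{p-1}\le\mathbb E_iu^p-(p-1)\operatorname{Var}_i(u^{p/2}).$$

The function $h_{R\setminus\{i\}}$ is a conditional expectation of $\mathbb E_iu$, and $\|\mathbb E_iu\|_p\le1$. Hence

$$\|h_{R\setminus\{i\}}\|_p^2\le\|\mathbb E_iu\|_p^p\le1-(p-1)\,\mathbb E\operatorname{Var}_i(u^{p/2}).$$

For $i\notin R$ we have $\operatorname{Var}_i(u^{p/2})=0$. Applying $\mathrm{LS}(\kappa)$ to $u^{p/2}$ now shows that (5) is at most zero. □

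**Lemma 4.** *Assume $\mathrm{LS}(\kappa)$. Let $\psi(x)=\mathbb E_{R\sim P_\gamma}G(x_R)$, where $0<\gamma<1$ and $\|G\|\le B$. For every integer $m\ge l$, there is a set $J$ of at most $m$ features with*

$$\mathbb EZ_J\le B\sqrt l\,(l/m)^{\gamma/(9\kappa)}.$$

*Proof.* Let $b_i=\mathbb E_{x,R}G_i^2$, so that $\sum_ib_i\le B^2$. Take $J=\{i:b_i>B^2/m\}$, and let $q$ be as in Lemma 3. By Hölder's inequality, Jensen's inequality and Lemma 3,

$$\mathbb EZ_J\le l^{1-1/q}\Big(\sum_{i\notin J}\|\psi_i\|_q^q\Big)^{1/q}\le l^{1-1/q}\Big(\sum_{i\notin J}b_i^{q/2}\Big)^{1/q}\le B\sqrt l\,(l/m)^{1/2-1/q}.$$

Since $q\le9/4$, we have $1/2-1/q=\gamma/(4\kappa q)\ge\gamma/(9\kappa)$. □

*Proof of Theorem 2.* Put $\eta=\epsilon/6\le1/12$ and $\gamma_j=2^j\eta/l$. Split (1) by the scale of $\delta$:

$$\phi=\int_0^{\gamma_0}g^\delta d\delta+\sum_{j\ge0:\ \gamma_j<1}\phi^{(j)},\qquad\phi^{(j)}=\int_{\gamma_j}^{\min(2\gamma_j,1)}g^\delta d\delta.$$

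The first term contributes at most $l\gamma_0=\eta$ to $Z_J$, whatever $J$ is.

By Lemma 2, $\phi^{(j)}$ satisfies the hypothesis of Lemma 4 with $\gamma=\gamma_j$ and $B=\pi\sqrt{\gamma_j}$. Indeed, the bound in (2) integrates over this scale to at most $\sqrt{2\gamma_j}$ if $\gamma_j\le1/4$, and to at most $\pi/2\le\pi\sqrt{\gamma_j}$ otherwise.

Take $m=\lceil l\,\eta^{-9\kappa l/\eta}\rceil$, and let $J$ be the union of the sets that Lemma 4 gives for the different scales. Then

$$\mathbb EZ_J\le\eta+\pi\sqrt\eta\sum_{j\ge0}2^{j/2}\eta^{2^j}\le\eta+2\pi\eta^{3/2}\le3\eta=\epsilon/2.$$

Moreover $|J|\le m(1+\log_2(l/\eta))$, which is of the claimed size. Lemma 1 gives the bound on $K_\mu$.

For Banzhaf values, apply Lemmas 2 and 4 with $\delta=1/2$, $\gamma=1/4$, $B=\sqrt2$ and $m=\lceil l(8l/\epsilon^2)^{18\kappa}\rceil$. Then apply Lemma 1. □

Two extensions are immediate. For a mixture of $c$ populations that each satisfy $\mathrm{LS}(\kappa)$, the union of their summaries works, at the cost of a factor $c$ in the number of groups. Restricting attention to a subpopulation of probability $\beta$, such as the predicted survivors in [23], multiplies the regret by at most $1/\beta$.

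### 5.2 Lower Bound

Theorem 2 uses every list from an exponentially large set of features. We show that this cannot be avoided.

**Theorem 3.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For all $l\ge1$ and $0<\epsilon\le\epsilon_0$, and all sufficiently large $M$, there is a classifier $F:\{0,1\}^M\to\{0,1\}$ whose Shapley values, under the uniform population and $v(x_R)=\mathbb E[F\mid x_R]$, satisfy*

$$\rho(k,l)>\epsilon\quad\text{whenever}\quad\ln k\le c\,\frac{l^2}\epsilon\ln\frac1\epsilon.$$

The classifier has many rarely active blocks, as in the tribes function [4]. Each block contains a Hamming code, which singles out one important bit while seldom affecting the output. This lets about $l$ blocks matter at once without masking each other. Activating the blocks by a threshold yields the factor $\ln(1/\epsilon)$.

*Proof.* **Parameters.** Let $n$ be the largest power of two with $n\le l/(1024\epsilon)$. Put

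$$s=\lfloor\log_8(n/(2l))\rfloor,\qquad D=sn,\qquad\theta=3D/4.$$

Then $s=\Theta(\log(1/\epsilon))$. By choosing $\epsilon_0$ small, we may assume that $s$ and $n$ exceed any given constant.

For $W\sim\mathrm{Bin}(D,1/2)$, let $p=\Pr[W\ge\theta]$ and $p_1=\Pr[W\ge\theta+s]$. Hoeffding's inequality gives $p\le e^{-D/8}$. The ratio $\Pr[W=w+1]/\Pr[W=w]=(D-w)/(w+1)$ is at most $1/3$ for $w\ge\theta$, and at least $1/8$ for $\theta\le w<\theta+s$. Hence

$$p\le2\Pr[W=\theta]\le2\cdot8^sp_1\le(n/l)\,p_1.$$

With $m=\lfloor l/(4p_1)\rfloor$, we obtain

$$l/8\le mp_1\le l/4,\qquad mp\le n/4. \tag{6}$$

**The classifier.** There are $m$ disjoint blocks and at least $l$ unused features, whose Shapley values are zero. Each block has $D$ *switch bits* and $n$ *code bits*. The code bits are indexed by the vectors of $\mathbb F_2^{\log_2n}$.

Block $b$ is *on* if at least $\theta$ of its switch bits are 1. Its *syndrome* $\sigma_b$ is the sum of the indices of its code bits that equal 1. The block *fires* if it is on and $\sigma_b=0$. Let $F(x)=1$ exactly when no block fires.

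Fix $x$ and resample each bit independently with probability $\delta$. Let $a_b(\delta)$ be the probability that block $b$ is then on, and $c_b(\delta)$ the probability that its syndrome is then zero. Put

$$Q_b(\delta)=\prod_{b'\ne b}\big(1-a_{b'}(\delta)c_{b'}(\delta)\big).$$

For a feature $i$ of block $b$, independence gives $g_i^\delta=-Q_b\Delta_i$. Here $\Delta_i$ is the probability that $b$ fires when $i$ is kept, minus that probability when $i$ is resampled.

**Code bits.** We have $\mathbf 1[\sigma_b=0]=\frac1n\sum_\xi(-1)^{\xi\cdot\sigma_b}$. Each term with $\xi\ne0$ is the parity of the $n/2$ code bits $u$ with $\xi\cdot u=1$, and it averages to zero if any of them is resampled. Therefore

$$c_b=\tfrac1n+(1-\delta)^{n/2}\big(\mathbf 1[\sigma_b=0]-\tfrac1n\big)\le\tfrac1n+e^{-n\delta/2}. \tag{7}$$

For the code bit with index $u$, the same expansion gives

$$\Delta_u=a_b\frac{(1-\delta)^{n/2-1}}n\sum_{\xi:\,\xi\cdot u=1}(-1)^{\xi\cdot\sigma_b}=\frac{a_b}2(1-\delta)^{n/2-1}\big(\mathbf 1[\sigma_b=0]-\mathbf 1[\sigma_b=u]\big).$$

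So a code bit can have positive Shapley value only if its index is $\sigma_b\ne0$. Call this bit the *pivot* of the block. Its Shapley value is

$$w_b=\frac12\int_0^1(1-\delta)^{n/2-1}a_bQ_b\,d\delta\le\frac{Y_b}n,\qquad Y_b=\frac n2\int_0^1(1-\delta)^{n/2-1}a_b\,d\delta. \tag{8}$$

For a uniform user, the variables $Y_b$ are independent, lie in $[0,1]$, and have mean $p$.

**Switch bits.** For a switch bit $i$, $|\Delta_i|$ is $c_b/2$ times the probability that the other switch bits of the block sum to $\theta-1$. If $r$ of them are resampled, this probability is at most $\max_j\binom rj2^{-r}\le(r+1)^{-1/2}$. For $r\sim\mathrm{Bin}(D-1,\delta)$ we have $\mathbb E[1/(r+1)]\le1/(D\delta)$. Jensen's inequality and (7) give

$$|\phi_i|\le\frac12\int_0^1\Big(\frac1n+e^{-n\delta/2}\Big)\frac{d\delta}{\sqrt{D\delta}}\le\frac1{2\sqrt D}\Big(\frac2n+\sqrt{\frac{2\pi}n}\Big)\le\frac2{n\sqrt s}. \tag{9}$$

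**Utility of personal lists.** Call a block *deep* if at least $\theta+s$ of its switch bits are 1. For $\delta\le1/n$, resampling turns at most $s/2$ of these ones into zeros in expectation. By Markov's inequality, a deep block has $a_b(\delta)\ge1/2$. Also $(1-\delta)^{n/2-1}\ge1/2$ in this range. So the pivot of a deep block satisfies

$$w_b\ge\frac18\int_0^{1/n}Q_b(\delta)\,d\delta.$$

A user with at most $l$ deep blocks lists their pivots and fills the remaining places with unused features. All other users list only unused features.

Let $E_b$ be the event that at most $l-1$ blocks other than $b$ are deep. Since $\mathbb E[a_{b'}c_{b'}]=p/n$, Markov's inequality and (6) give, for every $\delta$,

$$\mathbb E[Q_b(\delta)\mathbf 1_{E_b}]\ge1-mp/n-mp_1/l\ge1/2.$$

The variable $Q_b\mathbf 1_{E_b}$ is independent of block $b$. That block is deep and has a pivot with probability $p_1(1-1/n)\ge p_1/2$. Summing over blocks,

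$$f^*(\infty,l)\ge m\cdot\frac{p_1}2\cdot\frac1{8n}\cdot\frac12\ge\frac l{256n}. \tag{10}$$

**Utility of $k$ lists.** A list $X$ meets a set $I(X)$ of at most $l$ blocks. By (8) and (9),

$$\phi(x,X)\le\frac{2l}{n\sqrt s}+\frac1n\sum_{b\in I(X)}Y_b.$$

With $\beta=D/8$, convexity gives $\mathbb Ee^{\beta Y_b}\le1+pe^\beta\le2$. For any summary with at most $k$ lists, Jensen's inequality and independence then give

$$\mathbb E\max_{X\in\mathbb X}\sum_{b\in I(X)}Y_b\le\frac1\beta\ln(k\,2^l).$$

Hence

$$f^*(k,l)\le\frac ln\Big(\frac2{\sqrt s}+\frac8{sn}+\frac{8\ln k}{lsn}\Big).$$

For large $s$, the first two terms in the parentheses sum to at most $1/1024$. If $\ln k\le lsn/8192$, the third is also at most $1/1024$. Together with (10), this gives $\rho(k,l)\ge l/(512n)\ge2\epsilon$. Finally, $lsn=\Theta(l^2\epsilon^{-1}\log(1/\epsilon))$. □

### 5.3 Other Attribution Methods

The case study in [23] uses IG [22]. With baseline 0, it is defined by $\mathrm{IG}_i(x)=x_i\int_0^1\partial_iF(tx)\,dt$. For multilinear $F$ and uniform $x\in\{-1,1\}^M$, this equals (1) with $v(x_R)=\mathbb E[F\mid x_R]$, so Theorems 2 and 3 apply. For general $F$, the upper bound fails.

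**Theorem 4.** *Let $M>l$ be a power of two, and let $\mu$ be uniform on $\{-1,1\}^M$. There are a Boolean classifier with leave-one-out attributions, and a smooth function $F:\mathbb R^M\to[0,1]$ with IG attributions, each of which satisfies*

$$\rho(k,l)\ge\frac18\Big(1-\frac{kl+1}M\Big)\quad\text{for all } k.$$

*Proof.* Index the features by $\mathbb F_2^{\log_2M}$, and let $\sigma(x)$ be the sum of the indices $u$ with $x_u=1$. This syndrome is uniformly distributed. Write $e_u$ for the unit vectors.

For leave-one-out, take the classifier $\mathbf 1[\sigma(x)\ne0]$ with conditional expectations. Then $g^0(x)=\frac12e_{\sigma(x)}$ whenever $\sigma(x)\ne0$.

For IG we modify a function away from the data, an idea also used in [2]. Let $\zeta:\mathbb R\to[0,1]$ be smooth and even, equal to 1 on $[-\frac14,\frac14]$, and zero outside $[-\frac12,\frac12]$. Put $\chi(y)=\prod_u\zeta(y_u)$ and

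$$F(y)=\frac12+\frac12\sum_{x\in\{-1,1\}^M}\chi(y-x)\,\big(x_{\sigma(x)}y_{\sigma(x)}-x_0y_0\big).$$

The summands have disjoint supports and magnitude at most 1, so $F$ takes values in $[0,1]$. Near the segment from 0 to $x$, only the summand for $x$ can be nonzero, and its linear factor vanishes on the segment. Thus $\mathrm{IG}(x)=\lambda(e_{\sigma(x)}-e_0)$, where $\lambda=\frac12\int_0^1\chi((t-1)x)\,dt\ge\frac18$.

In both cases, a user loses at least $1/8$ unless $\sigma(x)$ is zero or is one of the at most $kl$ features in the summary. □

## 6 PRUNING ALGORITHM

We now return to a finite matrix. Fix a model, and let $\mathcal D$ have the rows $\phi(x^1),\dots,\phi(x^N)$ for $N$ users drawn independently from $\mu$. The model must not depend on these users. Write $\hat f$ and $\hat f^*$ for utilities averaged over the rows.

Let $m_0$ be the bound on $|J|$ from the proof of Theorem 2, with $\epsilon/4$ in place of $\epsilon$. Put

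$$m_1=\lceil(2\pi m_0/\epsilon)^2\rceil,\qquad k_0=(m_1+l)^l=\exp\big(O(\kappa l^2\epsilon^{-1}\log(1/\epsilon))\big).$$

**Algorithm 1: Pruning algorithm**

*Input:* the matrix $\mathcal D$ and the parameters $k,l,\epsilon,\kappa$.

1. Keep the $\min(M,m_1+l)$ columns with the largest sums of squares.
2. Form all lists of kept columns. There are at most $k_0$ of them.
3. If there are at most $k$ lists, return them all. Otherwise find the best $k$ by exhaustive search and return those.

**Theorem 5.** *Let $\mu$ satisfy $\mathrm{LS}(\kappa)$, let $0<\epsilon\le1/2$, and let $\mathcal D$ be sampled as above. With probability at least $1-\exp(-N\epsilon^2/(80l))$, simultaneously for all $k$, the output of Algorithm 1 satisfies*

$$\hat f(\mathbb X)\ge\hat f^*(k,l)-\epsilon.$$

*On the same event, $\hat f(\mathbb X)\ge\hat f^*(\infty,l)-\epsilon$ whenever $k\ge k_0$. The algorithm uses $O(NM+Nlk_02^{k_0})$ arithmetic operations, which is linear in the matrix size for fixed $l,\epsilon,\kappa$.*

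*Proof.* Theorem 2 gives a set $J$, independent of the sample, with $|J|\le m_0$ and $\mathbb EZ_J\le\epsilon/8$. By (3), $0\le Z_J\le\pi\sqrt l/2$. Hoeffding's inequality shows that, with the stated probability, the row average of $Z_J$ is at most $\epsilon/4$.

Let $C$ consist of the $\min(M,m_1)$ columns with the largest sums of squares. By (3), every other column has mean square at most $\pi^2/(4m_1)$. Its mean absolute value is therefore at most $\epsilon/(4m_0)$. Since

$$Z_C\le Z_J+\sum_{i\in J\setminus C}|\phi_i|,$$

the row average of $Z_C$ is at most $\epsilon/2$. By Lemma 1, any summary can be moved into the kept columns, one list at a time, with an average loss of at most $\epsilon$. This proves both inequalities.

Step 1 takes $O(NM)$ operations. Step 3 evaluates at most $2^{k_0}$ summaries, each in $O(Nlk_0)$ operations. □

**Using the Greedy algorithm.** Step 3 can be replaced by the Greedy algorithm of [23], at the price of more groups. Once a first list is chosen, the gain from further lists is monotone and submodular even for signed entries. By the analysis of [18], each further round multiplies the gap to the best $k$ kept lists by at most $1-1/k$. By (3), the initial gap is at most $\pi\sqrt l$. So, on the event of Theorem 5, $1+\lceil k\ln(\pi\sqrt l/\epsilon)\rceil$ rounds reach $\hat f^*(k,l)-2\epsilon$. Each round takes $O(Nlk_0)$ operations.

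## 7 CONCLUSION

Bounded group summaries of Shapley values exist for all bounded models exactly when rare labels cannot be recovered from incomplete records. On uniform bits and for small $\epsilon$, the worst-case number of groups is $\exp(\Theta(l^2\epsilon^{-1}\log(1/\epsilon)))$. The upper bound extends to all populations with a bounded log-Sobolev constant. The attribution method matters: for fixed $l$, Banzhaf values need only polynomially many groups in $1/\epsilon$, while leave-one-out and IG can need a number that grows with the dimension.

These are worst-case results, and we have not optimized their constants. Two questions remain open. One is the optimal dependence on $\kappa$. The other is whether natural model classes, such as monotone classifiers, need substantially fewer groups.
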